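\documentclass[a4paper,12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}
\usepackage[top=20mm,bottom=30mm,left=20mm,right=20mm]{geometry}
\usepackage{enumitem}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cop}{\mathcal{C}}
\newcommand{\Df}{\mathcal{D}_4}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cov}{\operatorname{Cov}}

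\title{Universality and Undecidability\\ for Measures of Concordance of Degree Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the bivariate measures of concordance obtained by adding to Spearman's rho a quadratic form in the covariances $\Cov(U^i,V^j)$, $1\le i,j\le d$. They have degree at most two and form a finite-dimensional convex set. We prove that for every $k$ there is a $d$ for which every compact convex subset of $\R^k$ is an affine section of this set. The section can be given rational coefficients if and only if the subset is cut out by rational affine inequalities that an algorithm can list. In particular, for a fixed large $d$, no algorithm decides whether a rational quadratic form yields a measure of concordance, and no algorithm lists the forms that do. Two is the lowest degree at which this happens, since the corresponding problem for polynomial kernels of degree one is decidable. The proof encodes Diophantine equations in a one-parameter family of optimal transport problems on the unit interval with uniform margins and polynomial cost.
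\end{abstract}

\noindent\emph{MSC classification:} 62H20; 62H05; 03D35; 49Q22; 52A20.\\
\noindent\emph{Keywords:} copula; degree; Hilbert's tenth problem; measure of concordance; optimal transport; Spearman's rho.

\section{Introduction}

The axioms of \citet{scarsini1984} ask a functional of a bivariate copula to be normalized, continuous, compatible with the symmetries of the square, and increasing in the concordance order. The degree of such a functional is its degree as a polynomial along mixtures of copulas. Spearman's rho has degree one and Kendall's tau has degree two.

Degree one is well understood. \citet{edwardstaylor2009} showed that these measures of concordance are the integrals of $C-\Pi$ against a normalized non-negative measure that is invariant under the square group. The problem of finding a counterpart in degree two goes back to \citet{taylor2007} and \citet{edwardstaylor2009}, and families of examples were given by \citet{edwards2004}, \citet{borroni2019} and \citet{manstavicius2022}, among others. Recently, \citet{koike2026} proved that the measures of degree at most two correspond bijectively to certain fields $(\nu_C)$ of non-negative measures indexed by copulas, which they call admissible. They proposed the geometry of the admissible fields as a topic for further study.

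It is natural to hope that admissibility can be made explicit, at least for the simplest candidates. We consider
\begin{align}\label{eq:intro}
 \kappa(C)=\rho(C)+\sum_{i,j,i',j'=1}^{d}a_{iji'j'}\,\Cov(U^i,V^j)\,\Cov(U^{i'},V^{j'}),\qquad (U,V)\sim C,
\end{align}
where $\rho$ is Spearman's rho. Such a functional has finitely many coefficients and is the expectation of a rank statistic. The quadratic forms for which it is a measure of concordance constitute a convex set $\mathcal A_d$.

We show that these sets are as complicated as they can be. For each $k$ there is a $d$ such that \emph{every} compact convex subset of $\R^k$ is an affine section of $\mathcal A_d$. The compact sections with rational coefficients are \emph{exactly} the compact sets cut out by a recursively enumerable list of rational affine inequalities (Theorem~\ref{thm:main} and Proposition~\ref{prop:upper}). It follows that Scarsini's axioms are undecidable for the functionals~\eqref{eq:intro}, and that no algorithmically generated list of measures of concordance of this form contains all the rational ones. The same phenomenon occurs arbitrarily close to Kendall's tau. For polynomial kernels of degree one, the axioms are decidable. Thus the characterization problem has no algorithmic solution in degree two, and this is the first degree at which that is so.

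Our starting point is the field of \citet{koike2026}. For~\eqref{eq:intro}, the density of $\nu_C$ at a point $x$ is the expectation under $C$ of a polynomial that depends on $x$. Non-negativity of the field is therefore a lower bound for a family of optimal transport problems, with $x$ as the parameter. We show that one-parameter families of this kind can encode arbitrary Diophantine equations (Theorem~\ref{thm:transport}). We then embed such a family in a field that meets the remaining requirements.

The closest earlier result in spirit is the theorem of \citet{hatami2011} that inequalities between graph homomorphism densities are undecidable, which also rests on Hilbert's tenth problem. Those densities are polynomials of high degree in the underlying graph limit. Our transport problems are linear in the copula, so the integers have to come from a convex problem. Hardness results for optimal transport were obtained by \citet{altschuler2021} and \citet{taskesen2021}, with the number of margins or the dimension growing, and \citet{mula2022} approximate transport problems with polynomial cost by moment relaxations. The existence of a single convex set in $\R^{k+2}$ whose sections realize all compact convex subsets of a $k$-dimensional ball is due to \citet{grzaslewicz1981}. We use an effective version of this fact to make $d$ depend on $k$ alone.

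Section~\ref{sec:prelim} fixes notation and recalls two results from logic. Section~\ref{sec:main} states the universality theorem and its consequences. Section~\ref{sec:construction} presents the construction behind it, and Section~\ref{sec:conclusion} lists open questions. The proofs are given in the appendices.

\section{Preliminaries}\label{sec:prelim}

Let $\Cop$ be the set of bivariate copulas with the uniform topology and the pointwise order $\preceq$, and let $\mu_C$ be the probability measure of $C\in\Cop$. As usual, $M$ and $W$ are the upper and lower Fr\'echet--Hoeffding bounds and $\Pi(u,v)=uv$. A \emph{shuffle} is the copula of $(U,T(U))$, where $U$ is uniform and $T$ rearranges finitely many subintervals of $[0,1]$ by translations. See \citet{nelsen2006} and \citet{durante2016} for background. Integrals with no stated domain are taken over $[0,1]^2$, and $\N=\{0,1,2,\dots\}$.

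Let $\Df$ be the symmetry group of the square. For $\gamma\in\Df$, the copula $C^\gamma$ has measure $\gamma_\#\mu_C$. Let $\eps:\Df\to\{-1,1\}$ be the homomorphism equal to $1$ on the transposition and to $-1$ on the reflection $\sigma_1(u,v)=(1-u,v)$. Then
\begin{align}\label{eq:action}
 C^\gamma-\Pi=\eps(\gamma)\,(C-\Pi)\circ\gamma^{-1}.
\end{align}

\begin{definition}[Measure of concordance]
We call $\kappa:\Cop\to\R$ a \emph{measure of concordance} if
\begin{enumerate}[label=\textup{(A\arabic*)}]
 \item\label{A:sym} $\kappa(C^\gamma)=\eps(\gamma)\kappa(C)$ for all $C\in\Cop$ and $\gamma\in\Df$;
 \item\label{A:norm} $\kappa(M)=1$;
 \item\label{A:cont} $\kappa$ is continuous;
 \item\label{A:mon} $\kappa(C)\le\kappa(D)$ whenever $C\preceq D$.
\end{enumerate}
It has \emph{degree} at most $n$ if its restriction to each segment in $\Cop$ is a polynomial of degree at most $n$.
\end{definition}

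Spearman's rho is $\rho(C)=12\int(C-\Pi)\dd x$ and Kendall's tau is $\tau(C)=4\int C\dd\mu_C-1$. For a polynomial $p$, Hoeffding's identity reads
\begin{align}\label{eq:hoeffding}
 \int p\dd\mu_C=\int p\dd x+\int (C-\Pi)\,\partial_u\partial_vp\dd x.
\end{align}

\begin{definition}[Quadratic moment functionals]
Let $\mathcal Q_d$ be the vector space of functionals on $\Cop$ that are real quadratic forms in $\Cov(U^i,V^j)$, $1\le i,j\le d$, where $(U,V)\sim C$. An element is \emph{rational} if the form has rational coefficients. Put
\[
 \mathcal A_d=\{\chi\in\mathcal Q_d:\ \rho+\chi\text{ is a measure of concordance}\}.
\]
\end{definition}

By~\eqref{eq:hoeffding}, the elements of $\mathcal Q_d$ are the functionals $\iint\Gamma(x,y)(C-\Pi)(x)(C-\Pi)(y)\dd x\dd y$, where $\Gamma$ is a polynomial of degree less than $d$ in each of its four variables. Rational elements correspond to polynomials $\Gamma$ with rational coefficients.

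A set is \emph{recursively enumerable} (r.e.) if some algorithm lists its elements.

\begin{definition}[Effectively closed convex set]
A convex set $K\subset\R^k$ is \emph{effectively closed} if it is the solution set of an r.e.\ family of non-strict affine inequalities with rational coefficients.
\end{definition}

We use two classical theorems. The theorem of Davis, Putnam, Robinson and Matiyasevich states that every r.e.\ subset of $\N^j$ has the form $\{x:P(x,y)=0\text{ for some }y\in\N^l\}$ for some $l$ and some polynomial $P$ with integer coefficients \citep{matiyasevich1993}. The theorem of \citet{tarski1951} states that first-order formulas over the ordered field $\R$ define semialgebraic sets, and that the truth of first-order sentences with rational coefficients is decidable.

\section{The universality theorem}\label{sec:main}

\subsection{Gradients and the affine case}\label{sec:gradient}

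For polynomials $f$ and $\Gamma$, consider the functional
\begin{align}\label{eq:form}
 \kappa(C)=\int f\,(C-\Pi)\dd x+\iint\Gamma(x,y)\,(C-\Pi)(x)\,(C-\Pi)(y)\dd x\dd y.
\end{align}
Its \emph{gradient} at $C$ is the polynomial
\[
 \nabla\kappa_C(x)=f(x)+\int\{\Gamma(x,y)+\Gamma(y,x)\}\,(C-\Pi)(y)\dd y.
\]
When $\kappa$ is a measure of concordance, its field in the sense of \citet{koike2026} is $\dd\nu_C=\frac12\nabla\kappa_C\dd x$. Part (i) of the next lemma is the polynomial case of their positivity condition.

\begin{lemma}[Monotonicity]\label{lem:gradient}
Let $\kappa$ be of the form~\eqref{eq:form}.
\begin{enumerate}[label=\textup{(\roman*)}]
 \item $\kappa$ satisfies~\ref{A:mon} if and only if $\nabla\kappa_C(x)\ge0$ for all $C\in\Cop$ and $x\in[0,1]^2$.
 \item If $\nabla\kappa_C(x)<0$ for some shuffle $C$ and some $x\in[0,1]^2$, then $\lambda\tau+(1-\lambda)\kappa$ violates~\ref{A:mon} for every $\lambda\in[0,1)$.
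\end{enumerate}
\end{lemma}

In degree one the gradient does not depend on $C$, which leads to the following.

\begin{proposition}[Degree one]\label{prop:one}
For each $d$, the polynomials $p$ of degree at most $d$ for which $C\mapsto\int p\dd\mu_C$ is a measure of concordance form a semialgebraic set. Whether a given $p\in\Q[u,v]$ has this property is decidable.
\end{proposition}

In degree two we have only a much weaker restriction.

\begin{proposition}[Rational sections]\label{prop:upper}
If $\chi_0,\dots,\chi_k\in\mathcal Q_d$ are rational, then $\{t\in\R^k:\chi_0+\sum_it_i\chi_i\in\mathcal A_d\}$ is an effectively closed convex set. Moreover, the rational elements of $\mathcal Q_d\setminus\mathcal A_d$ form an r.e.\ set.
\end{proposition}

\subsection{The main theorem}\label{sec:theorem}

Our main result shows that compact sections are subject to no other restriction.

\begin{theorem}[Universality]\label{thm:main}
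For every $k\ge1$ there are an integer $d$ and rational $\chi_0,\chi',\chi'',\chi_1,\dots,\chi_k\in\mathcal Q_d$ with the following properties. For $\alpha\in\R$ and $t\in\R^k$, put
\[
 \kappa_{\alpha,t}=\rho+\chi_0+\alpha\chi'+\alpha^2\chi''+\sum_{i=1}^kt_i\chi_i,
\]
and let $K_\alpha$ be the set of $t\in\R^k$ for which $\kappa_{\alpha,t}$ is a measure of concordance.
\begin{enumerate}[label=\textup{(\roman*)}]
 \item Every $\kappa_{\alpha,t}$ satisfies \ref{A:sym}--\ref{A:cont}.
 \item The sets $K_\alpha$, $\alpha\in\R$, are exactly the compact convex subsets of $[0,1]^k$.
 \item The sets $K_\alpha$, $\alpha\in\Q$, are exactly the effectively closed convex subsets of $[0,1]^k$. A suitable $\alpha$ can be computed from an algorithm that lists the defining inequalities.
 \item For every $\lambda\in[0,1)$, the functional $\lambda\tau+(1-\lambda)\kappa_{\alpha,t}$ is a measure of concordance if and only if $t\in K_\alpha$.
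\end{enumerate}
\end{theorem}

Since some $K_\alpha$ is non-empty and bounded, $\chi_1,\dots,\chi_k$ are linearly independent. Hence $K_\alpha$ is an affine copy of the intersection of $\mathcal A_d$ with a $k$-dimensional affine subspace. A rational affine change of the variable $t$ extends the conclusion from subsets of the cube to all compact convex subsets of $\R^k$. All the functionals $\kappa_{\alpha,t}$ have the same linearization at independence, namely $\rho$, so the complexity lies entirely in the purely quadratic part.

\begin{corollary}[No effective characterization]\label{cor:undecidable}
There is an integer $d$ for which the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
 \item The set of rational elements of $\mathcal A_d$ is $\Pi^0_1$-complete, that is, many-one equivalent to the complement of the halting problem. In particular, it is neither decidable nor r.e.
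 \item The set $\mathcal A_d$ is not semialgebraic.
 \item There are rational $\chi,\widetilde\chi\in\mathcal Q_d$ and a non-computable number $\Omega\in(0,1)$ such that $\rho+(1-t)\chi+t\widetilde\chi$ is a measure of concordance if and only if $\Omega\le t\le1$.
 \item Let $n=4d+2$, and let $\pi_n$ be the rank permutation of $n$ independent observations from $C$. No algorithm decides, given a rational-valued function $T$ on the permutations of $\{1,\dots,n\}$, whether $C\mapsto\E\,T(\pi_n)$ is a measure of concordance. This remains true if the functional is known to have degree at most two.
\end{enumerate}
\end{corollary}

\begin{remark}[Where the difficulty lies]
For rational data, $\nabla\kappa_C(x)$ is Lipschitz in $(C,x)$ with a computable constant, so its minimum can be computed to any given accuracy by checkerboard approximation. This settles~\ref{A:mon} whenever the minimum is not zero. Corollary~\ref{cor:undecidable} concerns exact validity of the axioms and does not rule out approximate tests.
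\end{remark}

\section{Construction with transport costs}\label{sec:construction}

The core of the proof is a statement about linear moment inequalities for copulas. Write
\[
 \zeta(u,v)=(v-u)^2\{1-(v-u)^2\}.
\]
On $[0,1]^2$ this polynomial takes values in $[0,1/4]$. It vanishes on the diagonal and at the two other corners.

\begin{theorem}[Polynomial transport costs]\label{thm:transport}
Let $K\subset[0,1]^k$ be an effectively closed convex set. There are a polynomial $p_t(\theta;u,v)$ with rational coefficients that is affine in $t\in\R^k$, a rational $\theta_0\in(0,1)$ and an integer $L\ge1$ such that the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
 \item If $t\in K$, then $\int p_t(\theta;\cdot)\dd\mu_C\ge0$ for all $\theta\in[0,\theta_0]$ and $C\in\Cop$.
 \item If $t\in\R^k\setminus K$, then for every sufficiently small $\theta>0$ there is a shuffle $C_\theta$, supported in $\{\zeta\le\theta\}$, with $\int p_t(\theta;\cdot)\dd\mu_{C_\theta}\le-\theta^L$.
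\end{enumerate}
\end{theorem}

The idea is as follows. We shift the second margin by a tiny amount $m$. A coupling of $U$ and $V+m$ must then, in effect, relay mass $m$ from $0$ to $1$. Our cost allows this to be done by short steps of finitely many prescribed lengths and one long step. The numbers of short steps are integers, and they appear as the digits of the point $y$ from which the long step starts. The landing point is prescribed by a formula involving $y^2$, whose digits are the pairwise products of these integers. The relay can be completed only if the integers solve a given system of quadratic equations. Its cost then evaluates one of the inequalities that define $K$.

The next result turns this family of costs into the gradient of a single functional. The parameter $\theta$ becomes a function of the point $x$ at which the gradient is evaluated.

\begin{proposition}[From costs to concordance]\label{prop:transfer}
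Let $K\subset[0,1]^k$ be an effectively closed convex set. There are an integer $d$ and rational $\chi_0,\dots,\chi_k\in\mathcal Q_d$ such that $\kappa_t=\rho+\chi_0+\sum_it_i\chi_i$ satisfies \ref{A:sym}--\ref{A:cont} for every $t\in\R^k$. If $t\in K$, the gradient of $\kappa_t$ is non-negative at every copula. If $t\notin K$, its gradient at some shuffle takes a negative value.
\end{proposition}

To obtain one family that serves all sets $K$, we apply Proposition~\ref{prop:transfer} to an effective analogue of the universal convex set of \citet{grzaslewicz1981}.

\begin{lemma}[An effective universal set]\label{lem:universal}
There is an effectively closed convex set $\mathcal U\subset[0,1]^{k+2}$ such that every compact convex $K\subset[0,1]^k$ equals $\{t:(\alpha,\alpha^2,t)\in\mathcal U\}$ for some $\alpha\in[0,1]$. If $K$ is effectively closed, a rational $\alpha$ with this property can be computed from an algorithm that lists its inequalities.
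\end{lemma}

\section{Conclusion}\label{sec:conclusion}

We have determined which compact convex sets occur as sections, real or rational, of the sets $\mathcal A_d$. The answer shows that the step from degree one to degree two changes the nature of the characterization problem. For polynomial kernels, Scarsini's axioms are a decidable semialgebraic condition in the first case and are undecidable in the second.

Our value of $d$ depends on a universal Diophantine equation, and we have not tried to estimate it. It would be interesting to find the least $d$ for which $\mathcal A_d$ is not semialgebraic. Our proof also relies on the parameter $\theta$ in Theorem~\ref{thm:transport}. It leaves open whether the inequality $\min_C\int p\dd\mu_C\ge0$ is decidable for a single polynomial $p\in\Q[u,v]$.

\appendix
\section*{Appendices}

\section{Proofs for Section~\ref{sec:gradient}}

\begin{proof}[Proof of Lemma~\ref{lem:gradient}]
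Expanding~\eqref{eq:form} gives
\[
 \kappa(D)-\kappa(C)=\int(D-C)\,\nabla\kappa_{(C+D)/2}\dd x,
\]
so a non-negative gradient implies~\ref{A:mon}.

Conversely, suppose that $\nabla\kappa_C$ takes a negative value. Choose a non-zero smooth function $\beta\ge0$ with compact support in $(0,1)^2\cap\{\nabla\kappa_C<0\}$ and with $|\partial_u\partial_v\beta|\le1$. Then $\Pi+\beta$ is a copula. For $s\in(0,1)$, the copulas $C_s=(1-s)C+s\Pi$ and $D_s=C_s+s\beta$ satisfy $C_s\preceq D_s$ and
\[
 \kappa(D_s)-\kappa(C_s)=s\int\beta\,\nabla\kappa_C\dd x+O(s^2).
\]
This is negative for small $s$, which proves (i).

If $C$ is a shuffle, its support is a finite union of segments, and we may choose $\beta$ to vanish on it. By the symmetry $\int C\dd\mu_D=\int D\dd\mu_C$,
\[
 \tau(D_s)-\tau(C_s)=4s\int\beta\dd(\mu_{C_s}+\mu_{D_s})=O(s^2).
\]
This proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
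Put $f=\partial_u\partial_vp$. By~\eqref{eq:action} and~\eqref{eq:hoeffding}, axiom~\ref{A:sym} holds if and only if $\int p\dd x=0$ and $f\circ\gamma=f$ for all $\gamma\in\Df$. For necessity, test the axiom on $\Pi$ and on copulas $\Pi+\beta$ with $\beta$ smooth and compactly supported in $(0,1)^2$. These conditions and~\ref{A:norm} are rational affine equations in the coefficients of $p$. Axiom~\ref{A:cont} always holds. By Lemma~\ref{lem:gradient}, axiom~\ref{A:mon} says that $f\ge0$ on $[0,1]^2$. Tarski's theorem now applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Checkerboard copulas with rational masses are dense in $\Cop$. By continuity, it suffices to impose~\ref{A:sym} at these copulas, and to impose $\nabla\kappa_C(x)\ge0$ at these copulas and at rational points $x$. Together with~\ref{A:norm}, this is a computable list of rational affine equations and inequalities in the coefficients of the quadratic form. Both assertions follow.
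\end{proof}

\section{Proofs for Section~\ref{sec:construction}}

\subsection{Proof of Theorem~\ref{thm:transport}}

Put $s(t)=(1+t_1,\dots,1+t_k,\,2-t_1,\dots,2-t_k)$, so that $s(t)\in[1,2]^{2k}$ for $t\in[0,1]^k$. For $n\in\N^r$ with $r\ge2k+1$, write
\[
 \ell_n(t)=\sum_{i=1}^{2k}n_{i+1}s_i(t)-n_1.
\]

\begin{lemma}[Quadratic equations]\label{lem:diophantine}
There are $r\ge2k+1$ and a non-empty set $\mathcal N\subset\N^r$ with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
 \item $\mathcal N$ is defined by finitely many equations, each setting an integer quadratic form equal to an integer.
 \item $\ell_n(t)\ge0$ for all $n\in\mathcal N$ and $t\in K$.
 \item For each $t\in\R^k\setminus K$ there is $n\in\mathcal N$ with $\ell_n(t)\le-2$.
\end{enumerate}
\end{lemma}

\begin{proof}
After clearing denominators, each inequality defining $K$ can be written as $a\cdot s(t)\ge b$ with $a\in\N^{2k}$ and $b\in\Z$. Add the inequalities $s_i(t)\ge1$, which define the cube. Discard those with $b<0$, which hold on the cube. Finally, close the list under multiplication by positive integers. We obtain a non-empty r.e.\ set $\mathcal E$ of vectors $(b,a)\in\N^{2k+1}$. All of them satisfy $a\cdot s\ge b$ on $K$, and for each $t\notin K$ one of them satisfies $a\cdot s(t)-b\le-2$.

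By the Davis--Putnam--Robinson--Matiyasevich theorem, $\mathcal E$ is the projection of the set of non-negative integer solutions of a polynomial equation. We reduce the degree in the usual way, due to Skolem. Move the terms with negative coefficients to the other side, and introduce a new unknown for each intermediate sum and product. This gives a system of equations of degree at most two. Add one more unknown whose square is required to be $1$, and multiply every linear term by it. Let $\mathcal N$ be the set of non-negative integer solutions, with $(b,a)$ as the first $2k+1$ coordinates.
\end{proof}

\paragraph{Step lengths.}
We store the vector $n$ in the digits of one number and read its quadratic monomials from the square of that number. This device is familiar from Diophantine coding \citep{matiyasevich1975}. Throughout, $\theta>0$ is small and asymptotic notation refers to $\theta\downarrow0$. Put
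\[
 \omega=\theta^5,\qquad e_i=2^{r+1}+2^i\quad(1\le i\le r),\qquad \xi=\omega^{2e_r},\qquad m=\omega^2\xi.
\]
The numbers $e_i$ and $e_i+e_j$, $i\le j$, are pairwise distinct and at most $2e_r$. Also $3e_1=2e_r+6$.

For an integer array $z=(z_{ij})_{1\le i\le j\le r}$, define
\[
 \langle z\rangle=\sum_iz_{ii}\,\omega^{2e_i}+2\sum_{i<j}z_{ij}\,\omega^{e_i+e_j}.
\]
With $z(n)=(n_in_j)_{i\le j}$ we have $\bigl(\sum_in_i\omega^{e_i}\bigr)^2=\langle z(n)\rangle$. The equations defining $\mathcal N$ are linear in $z(n)$, and they have a solution. Hence there are an integer array $z^0$ and linearly independent integer arrays $z^{r+1},\dots,z^R$ such that, for $n\in\N^r$,
\begin{align}\label{eq:lattice}
 n\in\mathcal N\iff z(n)\in z^0+\sum_{j=r+1}^R\Z z^j.
\end{align}
We choose signs so that $\langle z^j\rangle>0$ for $j>r$ and small $\theta$. Define
\[
 \delta_0=0,\qquad\delta_j=\omega^{e_j}\quad(1\le j\le r),\qquad\delta_j=\langle z^j\rangle\quad(r<j\le R).
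\]
These are distinct polynomials in $\theta$. For small $\theta$,
\begin{align}\label{eq:sizes}
 m<\delta_j\le\delta_1\le\theta^5\quad(j\ge1),\qquad \delta_j=O(\delta_1^2)\quad(j>r),\qquad m\le\delta_1^2,\qquad\delta_1^3=\omega^6\xi.
\end{align}
To the length $\delta_j$ we attach the price $a_j=s_{j-1}(t)$ if $2\le j\le2k+1$, and the price $a_j=\theta$ for every other $j\in\{1,\dots,R\}$.

\paragraph{The cost.}
Let $\Lambda_0,\dots,\Lambda_R$ be the Lagrange basis polynomials for the nodes $\delta_0,\dots,\delta_R$. Their coefficients lie in $\Q(\theta)$. Hence there is an integer $B\ge1$ such that $|\Lambda_j|\le\theta^{-B}$ and $|\Lambda_j'|\le\theta^{-B}$ on $[-2,2]$ for small $\theta$. Fix an integer $H$ so large that
\begin{align}\label{eq:H}
 \theta^{(H-1)/(2R+2)}=o(\theta^{B+2}m^2).
\end{align}
In particular, $H>B$ and $\theta^H=o(m^2)$. For $y,y'\in[0,1+m]$ and $\Delta=y'-y$, define
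\begin{align*}
 c(y,y')&=(1-\Delta)^{2H}c_{\rm s}(\Delta)+\Delta^{2H}c_{\rm l}(y,y'),\\
 c_{\rm s}(\Delta)&=\sum_{j=1}^Ra_j\Lambda_j(\Delta)^2+\theta^{-H}\prod_{j=0}^R(\Delta-\delta_j)^2,\\
 c_{\rm l}(y,y')&=\frac1\theta\Bigl(1-\frac{\theta y}{\delta_1}\Bigr)^2+\Bigl(\frac{1-y'-y-y^2+\langle z^0\rangle}{\omega\xi}\Bigr)^2.
\end{align*}
The function $c$ is a polynomial in $(y,y')$, affine in $t$, with coefficients in $\Q(\theta)$. It satisfies $c(y,y)=0$. If $t\in K$, all the terms above are non-negative and $a_j\ge\theta$ for all $j$.

A \emph{chain} is a finite sequence $y_0,\dots,y_q$ in $[0,1+m]$, $q\ge0$, with $y_0\in[0,m]$. Its \emph{weight} is $\sum_{l=1}^q\{c(y_{l-1},y_l)+m\}$. The extra charge $m$ per step prevents a chain from drifting through a very large number of almost free steps.

\begin{lemma}[Weight of chains]\label{lem:chain}
For all sufficiently small $\theta$ and all $t\in K$, every chain ending in $[1,1+m]$ has weight at least $\theta^{-1}-1$.
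\end{lemma}

\begin{proof}
We may assume that the weight is at most $\theta^{-1}$, so that $q\le1/(\theta m)$. The implied constants below depend neither on the chain nor on $t\in K$.

\emph{Step 1: the shape of the chain.}
Call a step \emph{short} if its increment $\Delta$ is at most $2/3$, and \emph{long} otherwise. For a short step we have $(1-\Delta)^{2H}\ge3^{-2H}$, and hence $\prod_j(\Delta-\delta_j)^2=O(\theta^{H-1})$. By~\eqref{eq:H}, there is $j\in\{0,\dots,R\}$ with
\[
 |\Delta-\delta_j|\le\theta^{B+2}m^2.
\]
Choose such a $j$ and call it the \emph{type} of the step. By the bound on $q$, these errors add up to at most $m$ over the whole chain.

For a short step of type $j\ge1$, we have $\Lambda_j(\Delta)\ge1-\theta^2$ and $\Delta=O(\theta^5)$. Its cost is therefore at least
\begin{align}\label{eq:price}
 (1-O(\theta^2))\,a_j\ge\theta/2.
\end{align}
So there are at most $2\theta^{-2}$ short steps of non-zero type, and the absolute increments of all short steps add up to $O(\theta^3)$. Since $y_q-y_0=1+O(m)$, there is exactly one long step, and its increment is $1+O(\theta^3)$.

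Let the long step go from $y$ to $y'$. For $j\ge1$, let $n_j$ and $n_j'$ be the numbers of steps of type $j$ before and after it. Then $n_j,n_j'\le2\theta^{-2}$ and
\begin{align}\label{eq:positions}
 y=\sum_{j=1}^Rn_j\delta_j+O(m),\qquad1-y'=\sum_{j=1}^Rn_j'\delta_j+O(m).
\end{align}

\emph{Step 2: reading the digits.}
Put $n=(n_1,\dots,n_r)$ and $X=\sum_{j\le r}n_j\delta_j$. By~\eqref{eq:sizes}, we have $X=O(\theta^{-2}\delta_1)$ and $y-X=O(\theta^{-2}\delta_1^2)$. Thus
\[
 y^2=X^2+O(\theta^{-4}\delta_1^3)=\langle z(n)\rangle+o(\xi).
\]
The long step has $c_{\rm l}(y,y')=O(\theta^{-1})$, so
\[
 1-y'-y-y^2+\langle z^0\rangle=O(\theta^{-1/2}\omega\xi)=o(\xi).
\]
Substituting~\eqref{eq:positions}, we obtain
\begin{align}\label{eq:digits}
 \sum_{j=1}^r(n_j'-n_j)\,\omega^{e_j}+\Bigl\langle z^0+\sum_{j=r+1}^R(n_j'-n_j)z^j-z(n)\Bigr\rangle=o(\xi).
\end{align}
The left side is a combination of distinct powers $\omega^e$, $e\le2e_r$, with integer coefficients of size $O(\theta^{-4})$. Suppose that some coefficient is non-zero, and let $e$ be the least exponent with this property. Then the left side has absolute value at least $\omega^e(1-O(\theta^{-4}\omega))\ge\xi/2$, which contradicts~\eqref{eq:digits}. Hence all coefficients vanish. This gives $n_j'=n_j$ for $j\le r$ and, by~\eqref{eq:lattice}, $n\in\mathcal N$.

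\emph{Step 3: the total cost.}
By~\eqref{eq:sizes} and~\eqref{eq:positions}, we have $y/\delta_1=n_1+O(\theta^{-2}\omega^2)$. Hence
\[
 c_{\rm l}(y,y')\ge\theta^{-1}-2y/\delta_1\ge\theta^{-1}-2n_1-O(\theta).
\]
Together with~\eqref{eq:price}, this shows that the weight is at least
\[
 (1-O(\theta^2))\Bigl\{2\sum_{i=1}^{2k}n_{i+1}s_i(t)+c_{\rm l}(y,y')\Bigr\}
 \ge(1-O(\theta^2))\{\theta^{-1}+2\ell_n(t)-O(\theta)\}.
\]
Since $\ell_n(t)\ge0$, the weight is at least $\theta^{-1}-O(\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transport}]
For $(U,V)\sim C$, put
\[
 \Phi_t(\theta;C)=m^{-1}\,\E\,c(U,V+m)-\theta^{-1}+2.
\]

\emph{Lower bound for $t\in K$.}
We use the standard construction of a Kantorovich potential from chains; see \citet[Chapter~5]{villani2009}. For $y\in[0,1+m]$, let $h(y)$ be the infimum of the weights of chains ending at $y$. The function $h$ is non-negative and bounded, and it vanishes on $[0,m]$. On $(m,1+m]$ it is an infimum of continuous functions, so it is Borel measurable. Appending a step to a chain shows that $h(y')-h(y)\le c(y,y')+m$. Since $U$ and $V$ are uniform, Lemma~\ref{lem:chain} yields
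\[
 \E\,c(U,V+m)+m\ge\int_m^{1+m}h(y)\dd y-\int_0^1h(y)\dd y=\int_1^{1+m}h(y)\dd y\ge m(\theta^{-1}-1).
\]
Thus there is a rational $\theta_0\in(0,1)$ such that $\Phi_t(\theta;C)\ge0$ for all $t\in K$, $C\in\Cop$ and $\theta\in(0,\theta_0]$.

\emph{Upper bound for $t\notin K$.}
Fix $n\in\mathcal N$ with $\ell_n(t)\le-2$. The implied constants may now depend on $t$ and $n$. Put $n_j'=n_j$ for $j\le r$. By~\eqref{eq:lattice}, we can fix $n_j,n_j'\in\N$ for $j>r$ such that
\[
 z(n)=z^0+\sum_{j>r}(n_j'-n_j)z^j.
\]
Form a chain $0=y_0<\dots<y_q=1$ as follows. Take $n_j$ steps of length $\delta_j$ for each $j\ge1$, arriving at $y=\sum_jn_j\delta_j$. Take one long step to $y'=1-\sum_jn_j'\delta_j$. Then take $n_j'$ steps of length $\delta_j$ for each $j\ge1$. The number $q$ does not depend on $\theta$, and all increments exceed $m$ for small $\theta$.

Let $U$ be uniform on $[0,1)$ and define $V$ by
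\[
 V+m=\begin{cases}U+y_l-y_{l-1},&U\in[y_{l-1},y_{l-1}+m),\quad1\le l\le q,\\ U,&\text{otherwise.}\end{cases}
\]
The intervals $[y_l,y_l+m)$, $0\le l\le q$, are disjoint, and each but the last is moved onto the next. Hence $V+m$ is uniform on $[m,1+m)$, and $(U,V)$ has a shuffle $C_\theta$ as its copula. The difference $V-U$ is always $O(\theta^5)$ or $1+O(\theta^5)$, so $C_\theta$ is supported in $\{\zeta\le\theta\}$ for small $\theta$.

The cost vanishes off the moved intervals. On an interval moved by $\delta_j$, it equals
\[
 (1-\delta_j)^{2H}a_j+O(\delta_j^{2H}m^{-2})=a_j+o(1).
\]
On the interval moved by the long step, we have $1-\Delta=O(\theta^5)$, so
\[
 (1-\Delta)^{2H}c_{\rm s}(\Delta)=O\bigl(\theta^{10H}(\theta^{-2B}+\theta^{-H})\bigr)=o(1).
\]
On the same interval, the numerator in the second term of $c_{\rm l}$ is $O(\delta_1^3+m)=O(\omega^2\xi)$, so that term is $o(1)$. The first term of $c_{\rm l}$ is $\theta^{-1}-2n_1+o(1)$, and $\Delta^{2H}=1+O(\theta^5)$. Each moved interval has length $m$. Summing over them gives
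\[
 \Phi_t(\theta;C_\theta)=2\ell_n(t)+2+o(1)\le-1
\]
for all sufficiently small $\theta$.

\emph{Clearing denominators.}
Choose a non-zero $P\in\Q[\theta]$ such that
\[
 p_t(\theta;u,v)=P(\theta)^2\{m^{-1}c(u,v+m)-\theta^{-1}+2\}
\]
is a polynomial. Choose $L\ge1$ with $P(\theta)^2\ge\theta^L$ for small $\theta>0$. Since $\int p_t(\theta;\cdot)\dd\mu_C=P(\theta)^2\Phi_t(\theta;C)$, both assertions follow. The case $\theta=0$ in (i) holds by continuity.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:transfer}}

A gradient cannot be prescribed freely, since it must be equivariant and must come from a symmetric kernel. We prescribe it only near one point with a free $\Df$-orbit, and make all other contributions vanish there to high order.

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
Take $p_t$, $\theta_0$ and $L$ from Theorem~\ref{thm:transport}, and put $N=L+1$. The orbit of $x_0=(1/20,9/20)$ under $\Df$ consists of eight points. Define
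\[
 \vartheta(x)=\theta_0\prod_{\gamma\in\Df}\frac{|x-\gamma x_0|^2}{2}.
\]
This polynomial is $\Df$-invariant, maps the square into $[0,\theta_0]$, and vanishes exactly on the orbit. A polynomial that vanishes to order $2N$ at each point of the orbit is bounded in absolute value on the square by a constant times $\vartheta^N$.

\emph{Step 1: flattening the cost on the orbit.}
On the orbit we have $|v-u|\in\{2/5,1/2\}$, and hence $\zeta\in\{84/625,\,3/16\}$. Both values exceed $1/8$, while $0\le\zeta\le1/4$ on the square. Therefore
\[
 \eta_0=\Bigl(1-\frac{625}{84}\zeta\Bigr)^2\Bigl(1-\frac{16}{3}\zeta\Bigr)^2
 \qquad\text{and}\qquad
 \eta=\{1-(1-\eta_0)^N\}^{N+1}
\]
map the square into $[0,1]$. The polynomial $\eta$ vanishes to order $2N+2$ on the orbit, and $1-\eta=O(\zeta^N)$ on the square. For an integer $A\ge1$, set
\[
 A_t(\theta)=\frac{A-\int\eta\,p_t(\theta;\cdot)\dd x}{\int(1-\eta)\dd x},
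 \qquad
 \widetilde p_t=\frac{\eta\,p_t+(1-\eta)A_t}{A}.
\]
Fix $A$ so large that $A_t(\theta)\ge p_t(\theta;x)$ for all $t\in[0,1]^k$, $\theta\in[0,1]$ and $x\in[0,1]^2$. The polynomial $\widetilde p_t$ has rational coefficients, is affine in $t$, and satisfies $\int\widetilde p_t(\theta;x)\dd x=1$. Put $g_t=\partial_u\partial_v\widetilde p_t$ and
\[
 F_t(\theta;C)=\int g_t(\theta;y)\,(C-\Pi)(y)\dd y=\int\widetilde p_t(\theta;\cdot)\dd\mu_C-1,
\]
where the second equality is~\eqref{eq:hoeffding}. Since $g_t=A^{-1}\partial_u\partial_v\{\eta\,(p_t-A_t)\}$, there is a constant $B_1$ with
\begin{align}\label{eq:flat}
 |g_t(\theta;x)|\le B_1(1+|t|)\,\vartheta(x)^N,\qquad t\in\R^k,\ \theta\in[0,1],\ x\in[0,1]^2.
\end{align}
If $t\in K$, then $\widetilde p_t\ge p_t/A$, so
\begin{align}\label{eq:in}
 F_t(\theta;C)\ge-1,\qquad\theta\in[0,\theta_0],\ C\in\Cop.
\end{align}
If $t\notin K$, then $\widetilde p_t=p_t/A+O(\theta^N)$ on the support of $C_\theta$, so
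\begin{align}\label{eq:out}
 F_t(\theta;C_\theta)\le-1-\theta^L/A+O(\theta^N),\qquad\theta\downarrow0.
\end{align}

\emph{Step 2: a localizing weight.}
By the Chinese remainder theorem, there is $w_0\in\Q[u,v]$ such that $w_0-1$ vanishes to order $2N$ at $x_0$ and $w_0$ vanishes to order $2N$ at the other seven points of the orbit. Then $\sum_\gamma(w_0\circ\gamma)^2\le1+B_2\vartheta^N$ on the square for some $B_2\ge0$. For an integer $J\ge B_2+1$, put
\[
 w=w_0^2\,(1-\vartheta^N)^J\ge0.
\]
Since $(1+B_2z)(1-z)^{J-1}\le1$ for $z\in[0,1]$, we have
\begin{align}\label{eq:partition}
 \sum_{\gamma\in\Df}w\circ\gamma\le1-\vartheta^N.
\end{align}
By dominated convergence, $\|w\|_1=\int w\dd x\to0$ as $J\to\infty$. For fixed $J$ and $x\to x_0$,
\begin{align}\label{eq:local}
 w(x)=1+O(\vartheta(x)^N),\qquad w(\gamma x)=O(\vartheta(x)^N)\quad(\gamma\ne\mathrm{id}).
\end{align}

\emph{Step 3: the functional.}
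With $S(u,v)=(2u-1)(2v-1)$, define
\begin{align*}
 \varphi_t(C)&=\int(C-\Pi)(x)\,w(x)\,F_t(\vartheta(x);C)\dd x,
 \qquad
 \widehat\varphi_t(C)=\sum_{\gamma\in\Df}\eps(\gamma)\,\varphi_t(C^\gamma),\\
 \psi(C)&=\int(C-\Pi)\,\vartheta^N\dd x\cdot\int(C-\Pi)\,S\,\vartheta^N\dd x.
\end{align*}
Both $\widehat\varphi_t$ and $\psi$ satisfy~\ref{A:sym}. For $\psi$ this follows from~\eqref{eq:action} and $S\circ\gamma=\eps(\gamma)S$.

We claim that $\psi(M)>0$. Its first factor is clearly positive. Averaging over $\sigma_1$ shows that the second factor equals $\frac12\int(M+W-2\Pi)\,S\,\vartheta^N\dd x$. This integrand is $\Df$-invariant. It is positive almost everywhere on $(0,1/2)^2$, where $M+W-2\Pi=\min(u,v)\{1-2\max(u,v)\}$. The claim follows. Set
\[
 \kappa_t=\rho+12\Bigl(\widehat\varphi_t-\frac{\widehat\varphi_t(M)}{\psi(M)}\,\psi\Bigr).
\]
All the polynomials involved have rational coefficients, and their integrals against $M-\Pi$ are rational. Hence $\kappa_t=\rho+\chi_0+\sum_it_i\chi_i$ with rational $\chi_i\in\mathcal Q_d$ for some $d$. By construction, $\kappa_t$ satisfies \ref{A:sym}--\ref{A:cont} for every $t$.

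\emph{Step 4: the gradient.}
The gradient of $\varphi_t$ at $C$, evaluated at $x$, is
\[
 w(x)\,F_t(\vartheta(x);C)+\int(C-\Pi)(y)\,w(y)\,g_t(\vartheta(y);x)\dd y.
\]
By~\eqref{eq:flat}, the second term is at most $B_1(1+|t|)\|w\|_1\vartheta(x)^N$ in absolute value. By~\eqref{eq:action}, the gradient of $C\mapsto\eps(\gamma)\varphi_t(C^\gamma)$ at $(C,x)$ equals that of $\varphi_t$ at $(C^\gamma,\gamma x)$. Moreover, $|\widehat\varphi_t(M)|\le8B_1(1+|t|)\|w\|_1$ and $|\nabla\psi_C|\le2\vartheta^N$. Altogether,
\begin{align}\label{eq:final}
 \Bigl|\tfrac1{12}\nabla(\kappa_t)_C(x)-1-\sum_{\gamma\in\Df}w(\gamma x)\,F_t(\vartheta(x);C^\gamma)\Bigr|
 \le B_3(1+|t|)\,\|w\|_1\,\vartheta(x)^N,
\end{align}
where $B_3$ does not depend on $J$, $t$, $C$ or $x$. Now fix $J$ so large that $B_3(1+|t|)\|w\|_1\le1$ for all $t\in[0,1]^k$.

If $t\in K$, then \eqref{eq:in}, \eqref{eq:partition} and \eqref{eq:final} give
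\[
 \tfrac1{12}\nabla(\kappa_t)_C(x)\ge1-\sum_{\gamma\in\Df}w(\gamma x)-\vartheta(x)^N\ge0
\]
for all $C$ and $x$. If $t\notin K$, let $x\to x_0$ with $x\ne x_0$, and put $\theta=\vartheta(x)$. The function $F_t$ is bounded on $[0,\theta_0]\times\Cop$, so \eqref{eq:out}, \eqref{eq:local} and \eqref{eq:final} give
\[
 \tfrac1{12}\nabla(\kappa_t)_{C_\theta}(x)=1+F_t(\theta;C_\theta)+O(\theta^N)\le-\theta^L/A+O(\theta^{L+1}).
\]
This is negative when $x$ is close to $x_0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:universal}}

\begin{proof}[Proof of Lemma~\ref{lem:universal}]
Let $f_1,f_2,\dots$ be a computable list of all rational affine functions on $\R^k$. Let $E_1,E_2,\dots$ be a standard numbering of the r.e.\ sets of positive integers. For a set $T$ of positive integers, put
\[
 K(T)=\{t\in[0,1]^k:f_i(t)\ge0\text{ for all }i\in T\},\qquad\alpha(T)=\sum_{i\in T}4^{-i}\in[0,1/3].
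\]
By strict separation, every compact convex subset of the cube is of the form $K(T)$. Every effectively closed one is of the form $K(E_j)$, where $j$ is computable from an algorithm that lists its inequalities. Put $\alpha_j=1-2^{-j}$.

Consider the r.e.\ family of pairs $(I,i)$ of the following two kinds:
\begin{enumerate}[label=\textup{(\alph*)}]
 \item $I$ is the open interval with center $\alpha(T')$ and radius $4^{-i}/2$, where $i\in T'\subset\{1,\dots,i\}$;
 \item $I$ is the open interval with center $\alpha_j$ and radius $2^{-j-2}$, where $i\in E_j$.
\end{enumerate}
An interval of kind (a) contains $\alpha(T)$ if and only if $T\cap\{1,\dots,i\}=T'$, and it contains no $\alpha_j$. An interval of kind (b) contains no $\alpha(T)$ and no $\alpha_{j'}$ with $j'\ne j$.

Let $Z$ be the set of $(\alpha,t)\in[0,1]^{k+1}$ that satisfy, for every pair $(I,i)$, the closed condition ``$\alpha\notin I$ or $f_i(t)\ge0$''. Then $Z$ is compact. Its fiber over $\alpha(T)$ is $K(T)$, and its fiber over $\alpha_j$ is $K(E_j)$. Define the compact convex set
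\[
 \mathcal U=\operatorname{conv}\{(\alpha,\alpha^2,t):(\alpha,t)\in Z\}.
\]
By strict convexity of $\alpha\mapsto\alpha^2$, the set $\{t:(\alpha,\alpha^2,t)\in\mathcal U\}$ is the convex hull of the fiber of $Z$ over $\alpha$. This gives the required sections.

It remains to show that $\mathcal U$ is effectively closed. List every rational affine inequality $f\ge0$ on $\R^{k+2}$ such that $f(\alpha,\alpha^2,t)\ge0$ follows on $[0,1]^{k+1}$ from finitely many of the conditions defining $Z$. By Tarski's theorem this list is r.e., and all its inequalities hold on $\mathcal U$. Given a point outside $\mathcal U$, choose a rational affine $f$ that is negative at this point and strictly positive on $\mathcal U$. The compact set $\{(\alpha,t)\in[0,1]^{k+1}:f(\alpha,\alpha^2,t)\le0\}$ misses $Z$, so finitely many of the conditions already exclude it. Hence $f\ge0$ is on the list.
\end{proof}

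\section{Proofs for Section~\ref{sec:theorem}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:transfer} in dimension $k+2$ to the set $\mathcal U$ of Lemma~\ref{lem:universal}, and evaluate the resulting family at $(\alpha,\alpha^2,t)$. This defines $\kappa_{\alpha,t}$ and gives (i). By Lemma~\ref{lem:gradient}(i),
\[
 K_\alpha=\{t:(\alpha,\alpha^2,t)\in\mathcal U\}.
\]
This is a compact convex subset of $[0,1]^k$, and it is effectively closed when $\alpha$ is rational. Lemma~\ref{lem:universal} supplies the converse inclusions in (ii) and (iii). In (iv), sufficiency holds because convex combinations of measures of concordance are measures of concordance. Necessity follows from Proposition~\ref{prop:transfer} and Lemma~\ref{lem:gradient}(ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:undecidable}]
The spaces $\mathcal Q_d$ increase with $d$, so we can choose one $d$ for which Theorem~\ref{thm:main} holds with both $k=1$ and $k=2$.

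(i) Given a Turing machine, list the inequalities $t\ge0$ and $1-t\ge0$, and add $-1\ge0$ if the machine halts. Theorem~\ref{thm:main}(iii) computes $\alpha\in\Q$ such that $\kappa_{\alpha,0}$ is a measure of concordance if and only if the machine never halts. This proves $\Pi_1^0$-hardness. Membership in $\Pi^0_1$ is the second assertion of Proposition~\ref{prop:upper}.

(ii) The convex hull of $(0,0)$ and the points $(1/j,1/j^2)$, $j\ge1$, is a section of $\mathcal A_d$. Its set of extreme points is countably infinite and hence not semialgebraic. If $\mathcal A_d$ were semialgebraic, this set would be semialgebraic by Tarski's theorem.

(iii) Let $E$ be an undecidable r.e.\ set of positive integers and put $\Omega=\sum_{j\in E}4^{-j}$. Sufficiently accurate approximations of $\Omega$ decide membership in $E$, so $\Omega$ is not computable. The interval $[\Omega,1]$ is effectively closed, because $\Omega$ is the supremum of the partial sums along an enumeration of $E$. Choose $\alpha\in\Q$ with $K_\alpha=[\Omega,1]$, and take $\chi=\kappa_{\alpha,0}-\rho$ and $\widetilde\chi=\kappa_{\alpha,1}-\rho$.

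(iv) Let $(U_l,V_l)$, $1\le l\le n$, be the sample. For rational $\chi\in\mathcal Q_d$, the functional $\rho+\chi$ is a rational linear combination of the moments $\E[U_1^iV_1^jU_2^{i'}V_2^{j'}]$ with exponents in $\{0,\dots,d\}$. Choose four disjoint groups of indices in $\{3,\dots,n\}$, of sizes $i$, $j$, $i'$ and $j'$. The moment is the probability that $U_l<U_1$ on the first group, $V_l<V_1$ on the second, $U_l<U_2$ on the third and $V_l<V_2$ on the fourth. Averaging the indicator of this event over all relabelings of the sample gives a rational-valued function of $\pi_n$. Hence we can compute from $\chi$ a function $T$ with $\E\,T(\pi_n)=\rho(C)+\chi(C)$ for all $C$. The assertion now follows from (i).
\end{proof}

\end{document}
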